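# Classification Using Convex Partitions: For Data with a Density, $o(n)$ Cells Cannot Overfit

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers based on proportional-edge proximity catch digraphs cover a class cell by cell in a tessellation, so they need at least one prototype for each occupied cell. We determine the order of the smallest number of cells that any convex partitioning scheme can use for overlapping classes. Fix $d\ge2$ and draw $n$ points from a density on $\mathbb R^d$. We show that the difference between empirical and true mass, summed over $K$ disjoint convex sets and maximized over all such families, tends to zero if and only if $K=o(n)$. The sets may have arbitrary shapes. For a bounded density on a cube, we obtain the optimal worst-case rate when $d\ne3$, and in every dimension for polytopes with boundedly many facets. There are two consequences. First, if two class densities overlap, then with high probability every tessellation-based cover of one class needs a number of prototypes at least proportional to the smaller sample size. Second, when the features have a density, every majority vote on a data-dependent convex partition with $o(n)$ shrinking cells is strongly consistent. The proofs rest on a counting theorem: $K$ disjoint convex subsets of the unit cube, each of volume comparable to $1/K$, can be located up to bounded dilation with $O(K)$ bits.

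*Keywords:* Class cover problem, Convex partition, Data-dependent histogram, Graph containers, Prototype selection, Uniform convergence

## 1 Introduction

The class cover problem asks for a small family of regions that contains the training points of a target class and avoids the other training points (Cannon and Cowen, 2004). Class cover catch digraphs use balls for this purpose (Priebe et al., 2001), and the minimum number of balls obeys a law of large numbers (Ceyhan et al., 2021). Proportional-edge proximity catch digraphs (PE-PCDs) use regions confined to the Delaunay cells of the non-target class (Ceyhan and Priebe, 2005). Manukyan and Ceyhan (2017) extended these regions to all of $\mathbb R^d$ and built classifiers from their exact minimum dominating sets. They identified the number of cells as the main obstacle, and closed by proposing a search for partitioning schemes with fewer cells. This raises the question of how much any scheme can save.

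In discrete geometry, this is the problem of dividing a coloured point set into monochromatic islands with disjoint convex hulls. Dumitrescu and Pach (2002) studied the worst case in the plane. Approximation algorithms and hardness results are due to Agarwal and Suri (1998) and van den Broek et al. (2024, 2025). For random points, a direct count loses a logarithm. There are of order $n^d$ islands of each fixed size exceeding $d$ (Balko et al., 2020), so naming them one at a time costs a multiple of $\ln n$ bits each. In the plane, disjoint convex sets can be separated by linearly many edges (Edelsbrunner et al., 1990). That argument has no analogue for $d\ge3$, where any number of convex cells can share facets pairwise.

The same logarithm appears in the theory of data-dependent histograms. Lugosi and Nobel (1996) proved consistency for shrinking cells when two quantities are $o(n)$: the number $K$ of cells, and the logarithm of the number of ways in which the admissible partitions can split $n$ points. Their theorem holds for every distribution. Its standard applications require $K\ln n=o(n)$ for trees with hyperplane splits and $K^2\ln n=o(n)$ for Voronoi partitions (Devroye et al., 1996, Chapter 21). Counting parameters improves the latter condition to $K\ln n=o(n)$.

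We show that, in fixed dimension and for data with a density, $K=o(n)$ is the only complexity condition needed for all convex partitions at once. This extends the uniform law of large numbers for a single convex set (Ranga Rao, 1962) to the largest possible number of disjoint sets. For bounded densities on a cube, the expected discrepancy is $O(\sqrt{K/n})$ in the plane and $O((K/n)^{2/(d+1)})$ for $d\ge4$. For $d=3$ we obtain the planar rate with an extra factor $\ln(en/K)$. For polytopes with boundedly many facets, the rate is $O(\sqrt{K/n})$ in every dimension. It follows that no convex partitioning scheme gives a sublinear cover when the class densities overlap. To our knowledge, neither this lower bound nor the uniform law was known for $d\ge3$.

The main step is to count packings of convex sets. A crowded family of convex sets of equal volume must contain many pairs that cross in small intersections. This lets us apply the method of Kleitman and Winston (1982) for counting independent sets in graphs (see also Samotij, 2015). We also use a principle familiar from Macbeath regions (Ewald et al., 1970): convex sets with a large intersection lie in bounded dilates of each other.

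Section 2 sets up the problem and the auxiliary tools. Section 3 proves the counting theorem, and Section 4 derives the uniform law and examines its sharpness. Sections 5 and 6 treat class covers and classification. Section 7 contains a discussion.

## 2 Convex Partitions of $\mathbb R^d$ and the Auxiliary Tools

Throughout, $d\ge2$ is fixed and $Q=[0,1]^d$. We write $|A|$ for volume and $\#\mathcal A$ for cardinality. The positive constants $C$ and $c$ may change from line to line. They depend only on $d$, and on the number $p$ of facets where that is prescribed.

### 2.1 Packings and Their Discrepancy

A *$K$-packing* is a family of at most $K$ pairwise disjoint convex sets. A *convex partition* is a packing whose union is $\mathbb R^d$.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. copies of $(X,Y)$, where $X$ has a density on $\mathbb R^d$ and $|Y|\le1$. Put
$$\xi(B)=\sum_{i=1}^nY_i\mathbf 1_B(X_i)-n\,\mathbb E[Y\mathbf 1_B(X)],\qquad D_n(K)=\frac1n\sup_{\mathcal B}\sum_{B\in\mathcal B}|\xi(B)|,$$
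where $\mathcal B$ ranges over all $K$-packings. The choice $Y\equiv1$ compares the empirical and true distributions of $X$. Let $D_{n,p}(K)$ be the same quantity with each $B$ restricted to be an intersection of at most $p$ open or closed half-spaces.

Our rates are stated under the following condition, which holds if $X$ has a density on $Q$ bounded by $M$.

**(A)** For some $M\ge1$ and all Borel sets $A$, we have $P(X\in A,\ Y\ne0)\le M|A\cap Q|$.

Each member of a packing can be shrunk to a compact polytope with the same sample points and nearly the same mass. These polytopes can then be enlarged slightly while remaining disjoint. Hence the supremum defining $D_n(K)$ may be restricted to rational polytopes with nonempty interior, and it is measurable. Under (A), these polytopes may be taken inside $Q$. The same approximation bounds $D_{n,p}(K)$ by a supremum over such polytopes with at most $p+2d$ facets. We work with these countable classes without further comment.

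For $m\ge1$, define
$$\psi(m)=\begin{cases}m^{1/2}&d=2,\\ m^{1/2}\ln(em)&d=3,\\ m^{(d-1)/(d+1)}&d\ge4.\end{cases}$$
There is $\theta=\theta(d)<1$ such that
$$t^{1/2}\psi(m)\le\psi(tm)\le Ct^\theta\psi(m)\qquad(t,m\ge1).\tag{1}$$

### 2.2 Tools from Empirical Processes

Let $W_1,\dots,W_n$ be i.i.d., and let $Z=\sup_g|\sum_i(g(W_i)-\mathbb Eg(W_i))|$. Here $g$ ranges over a countable class with $|g|\le1$ and $\mathbb Eg^2\le\sigma^2$. Talagrand's inequality (Talagrand, 1996; Bousquet, 2002) gives
$$P\big(Z>C(\mathbb EZ+\sigma\sqrt{nx}+x)\big)\le e^{-x}\qquad(x>0).$$
Suppose we have at most $e^\Lambda$ such suprema $Z_\tau$, where $\Lambda\ge1$ and every $\mathbb EZ_\tau\le z$. A union bound and integration give
$$\mathbb E\max_\tau Z_\tau\le C\big(z+\sigma\sqrt{n\Lambda}+\Lambda\big).\tag{2}$$

The bound for a single convex set is standard.

**Proposition 2.2.1.** *Assume (A). Let $E$ be an ellipsoid and $m\ge\max\{1,Mn|E|\}$. Then $\mathbb E\sup_B|\xi(B)|\le C\psi(m)$, where $B$ ranges over the convex subsets of $E$. For polytopes with at most $p+2d$ facets, the bound is $C\sqrt m$.*

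A proof is included in the Appendix.

### 2.3 Nets of Ellipsoids

Ellipsoids are open, and $tE$ denotes the dilate of $E$ about its centre. Call $E$ and $E'$ *close* if $E\subset2E'$ and $E'\subset2E$. For $w>0$, fix a maximal family $\mathcal G_w$ of ellipsoids of volume $w$ in $Q$, no two of which are close.

**Proposition 2.3.1.** *The family $\mathcal G_w$ is finite. There is an integer $a=a(d)\ge1$ for which the following hold.*

*(i) For $G\in\mathcal G_w$ and $D\ge2$, at most $D^a$ members $G'\in\mathcal G_w$ satisfy $|G\cap G'|\ge w/D$.*

*(ii) If $B\subset Q$ is convex, $v\le|B|\le2v$ and $w=(2d)^{-d}v$, then some $G\in\mathcal G_w$ satisfies $G\subset B\subset11d^2G$.*

**Proof:** Fix $G\in\mathcal G_w$. Closeness and volume ratios are affine invariant, so apply an affine map that takes $G$ to the unit ball $\mathbb B$.

A member contained in $t\mathbb B$, where $t\ge1$, has the form $y+T\mathbb B$ with $\|y\|\le t$, $\|T\|\le t$ and $|\det T|=1$. Thus $\|T^{-1}\|\le t^{d-1}$. Two such ellipsoids are close whenever
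$$\|y-y'\|+\|T-T'\|\le t^{1-d}.$$
Counting separated parameters in $\mathbb R^{d+d^2}$ shows that $t\mathbb B$ contains at most $(Ct^d)^{d+d^2}$ members. This proves finiteness.

Let $s$ be the longest semi-axis of $G'$ in these coordinates. A slab of width $2$ orthogonal to that axis contains at most a fraction $C/s$ of $G'$. Hence the hypothesis of (i) gives $s\le CD$. Since $G'$ meets $\mathbb B$, it lies in $(1+2s)\mathbb B$. The preceding count proves (i) for $a$ large enough.

For (ii), the theorem of John (1948) gives an ellipsoid $J\subset B$ such that $B$ lies in the closure of $dJ$. Write $J=tE$ with $|E|=w$. Since $d^{-d}v\le|J|\le2v$, we have $2\le t\le4d$. By maximality, some $G\in\mathcal G_w$ is close to $E$. Therefore $G\subset2E\subset B$.

By central symmetry, $E\subset2G$ implies $uE\subset(2u+2)G$ for every $u>0$. Consequently $B\subset5d^2E\subset11d^2G$. $\blacksquare$

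## 3 Counting Packings of Convex Sets

### 3.1 Crowded Families

If a family of sets in $Q$ has total volume $\lambda$, then an average point is covered $\lambda$ times. In a net of ellipsoids, some member must meet many more than $\lambda$ others.

**Proposition 3.1.1.** *Let $\mathcal U\subset\mathcal G_w$ and suppose $\lambda:=w\,\#\mathcal U\ge2^{a+1}$. Then some member of $\mathcal U$ meets at least $(\lambda/2)^{1+1/a}$ members of $\mathcal U$.*

**Proof:** The function $\sum_{G\in\mathcal U}\mathbf 1_G$ is supported in $Q$ and has integral $\lambda$. By the Cauchy–Schwarz inequality,
$$\sum_{G,G'\in\mathcal U}|G\cap G'|\ge\lambda^2.$$
Hence some $G$ satisfies $\sum_{G'}|G\cap G'|\ge\lambda w$.

Put $D=(\lambda/2)^{1/a}\ge2$. By Proposition 2.3.1(i), the terms of size at least $w/D$ contribute at most $D^aw=\lambda w/2$. The remaining terms sum to at least $\lambda w/2$, and each is below $w/D$. So at least $D\lambda/2$ of them are positive. $\blacksquare$

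### 3.2 Templates

A *template* is a finite list of ellipsoids. A packing *fits* a template if its members can be assigned to distinct entries of the list, each contained in its assigned ellipsoid.

**Theorem 3.2.1.** *Let $0<v\le1$, and let $k$ be an integer with $1\le k\le1/v$. There is a collection of at most*
$$\Big(\frac e{kv}\Big)^{Ck}$$
*templates, each with at most $k$ ellipsoids of volume at most $Cv$, such that every $k$-packing in $Q$ whose members have volumes in $[v,2v]$ fits one of them.*

In particular, there are only $e^{O(k)}$ templates when $v$ is comparable to $1/k$.

**Proof:** Put $w=(2d)^{-d}v$. By Proposition 2.3.1(ii), the members of the packing contain disjoint ellipsoids from $\mathcal G_w$, whose dilates by $11d^2$ form a suitable template. It therefore suffices to count the subfamilies $\mathcal I\subset\mathcal G_w$ consisting of at most $k$ disjoint ellipsoids.

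Let $h$ be the least integer such that $h\ge a+1$ and $2^h\ge(kw)^{-2a}$. Then
$$2^{-h/(2a)}\le kw,\qquad 2^h\le C(kw)^{-2a}.\tag{3}$$
Fix an ordering of $\mathcal G_w$ for breaking ties. Given $\mathcal I$, start with $\mathcal U=\mathcal G_w$ and repeat the following step while $w\,\#\mathcal U>2^h$.

> Select the member $G$ of $\mathcal U$ that meets the most members of $\mathcal U$. If $G\notin\mathcal I$, delete $G$ from $\mathcal U$. If $G\in\mathcal I$, record $G$, and delete $G$ and all members that meet it.

Since the members of $\mathcal I$ are disjoint, every unrecorded member of $\mathcal I$ remains in $\mathcal U$.

For $i\ge h$, let *phase $i$* consist of the steps that begin with $2^i<w\,\#\mathcal U\le2^{i+1}$. This phase deletes at most $N_i=2^{i+1}/w$ members, and so has at most $N_i$ steps. By Proposition 3.1.1, each of its recording steps deletes at least $2^{(i-1)(1+1/a)}$ members. The number of recording steps in the phase is therefore at most
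$$r_i=8\cdot2^{-i/a}/w.$$
Note that $r_i\le N_i$ and $\ln(eN_i/r_i)\le2i$.

The whole run is determined by specifying which steps in each phase are recording steps. For real $0<r\le N$, a set with at most $N$ elements has at most $(eN/r)^r$ subsets of size at most $r$. Thus the logarithm of the number of possible runs is at most
$$\sum_{i\ge h}r_i\ln\frac{eN_i}{r_i}\le\frac{16}w\sum_{i\ge h}i\,2^{-i/a}\le\frac Cw\,2^{-h/(2a)}\le Ck,$$
where the last step uses (3).

A run determines the recorded ellipsoids and the final family $\mathcal U$, which has at most $2^h/w$ members. The rest of $\mathcal I$ is a subset of $\mathcal U$ of size at most $k$. By (3), the number of possibilities for $\mathcal I$ is at most
$$e^{Ck}\Big(\frac{e2^h}{kw}\Big)^k\le\Big(\frac e{kv}\Big)^{Ck}.\qquad\blacksquare$$

## 4 Uniform Convergence over Convex Partitions

### 4.1 Bounded Densities

**Theorem 4.1.1.** *Assume (A). For $1\le K\le n$,*
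$$\mathbb ED_n(K)\le C\,\frac Kn\,\psi\Big(\frac{Mn}K\Big),\qquad \mathbb ED_{n,p}(K)\le C\sqrt{\frac{MK}n}.$$

**Proof:** We prove the first bound. The second follows by replacing $\psi(m)$ with $\sqrt m$ throughout.

Put $N=Mn$. For $j\ge1$, say that a member of a packing in $Q$ has *level $j$* if its volume lies in $(2^{-j},2^{1-j}]$. We treat the levels with $2^j\le N$ one at a time, and the remaining levels together.

*Levels with $2^j\le N$.* Put $v=2^{-j}$ and $k=\min\{K,2^j\}$. A $K$-packing has at most $k$ members of level $j$. Let $S_j$ be the supremum, over all $K$-packings, of their contribution to $\sum_B|\xi(B)|$.

For a template $\tau=(E_1,E_2,\dots)$ from Theorem 3.2.1, let $Z_\tau$ be the supremum of $\sum_i|\xi(B_i)|$ over disjoint convex sets $B_i\subset E_i$, some of which may be empty. Then $S_j\le\max_\tau Z_\tau$. Proposition 2.2.1 and (1) give $\mathbb EZ_\tau\le Ck\psi(Nv)$.

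Moreover, $Z_\tau$ is the supremum of the empirical process indexed by the functions $Y\sum_i\pm\mathbf 1_{B_i}(X)$. By disjointness, these are bounded by $1$. By (A), their second moments are at most $CMkv$. Applying (2) with $\Lambda=Ck\ln(e/(kv))$ gives
$$\mathbb ES_j\le Ck\left[\psi(Nv)+\sqrt{Nv\ln\frac e{kv}}+\ln\frac e{kv}\right].\tag{4}$$

If $2^j\le K$, put $t=K/2^j$. Then $kv=1$, and (1) bounds (4) by $CKt^{\theta-1}\psi(N/K)$. These bounds sum to at most $CK\psi(N/K)$.

If $K<2^j\le N$, put $t=2^j/K$. Now (1) bounds (4) by
$$CK\left[t^{-1/2}\psi(N/K)+\sqrt{\frac NK\cdot\frac{\ln(et)}t}+\ln(et)\right].$$
Here $t$ runs through a geometric progression of ratio $2$ in $(1,N/K]$. The sum is at most $CK[\psi(N/K)+\ln^2(eN/K)]\le CK\psi(N/K)$.

*Levels with $2^j>N$.* Let $\nu(B)=\#\{i:X_i\in B,\ Y_i\ne0\}$. For a set of one of these levels, (A) gives $|\xi(B)|\le\nu(B)+2$. It remains to bound the total of $\nu(B)$.

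Put $u_j=1+\ln(2^j/N)>1$, and fix $1\le k\le K$. Theorem 3.2.1, with $v=2^{-j}$, supplies at most
$$\exp\{C_1k(u_j+\ln(eN/k))\}$$
templates. For the union $U$ of the ellipsoids in any one of them, $\nu(U)$ is binomial with mean at most $C_2ke^{-u_j}$. Here $C_1$ and $C_2$ depend only on $d$.

Let $A=\max\{C_1+1,eC_2\}$ and
$$b_{j,k}=Ak\Big(1+\frac{\ln(eN/k)}{u_j}\Big).$$
The binomial tail bound gives
$$P(\nu(U)\ge b_{j,k})\le\Big(\frac{eC_2ke^{-u_j}}{b_{j,k}}\Big)^{b_{j,k}}\le e^{-u_jb_{j,k}}.$$
Hence the probability that this occurs for some template is at most
$$\exp\{-ku_j-k\ln(eN/k)\}\le e^{-ku_j}/N.$$
The last inequality holds because $k\ln(eN/k)$ increases on $[1,N]$. Summing over $j$ and $k$, we find that outside an event of probability $C/N$, every such template satisfies $\nu(U)<b_{j,k}$.

Outside that event, consider any $K$-packing, with $k_j$ members of level $j$. Its members of these levels have total count at most $\sum_{j:\,k_j\ge1}b_{j,k_j}$. The inequality $\ln x\le x$ gives
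$$k_j\ln(K/k_j)\le k_ju_j+Ke^{-u_j}.$$
Since $\sum_jk_j\le K$, the total count is at most
$$A\Big(2K+K\ln(eN/K)+K\sum_je^{-u_j}\Big)\le CK\psi(N/K).$$
On the exceptional event the total count is at most $n$, which contributes at most $C$ to the expectation. Adding the contributions of all levels and dividing by $n$ completes the proof. $\blacksquare$

### 4.2 Arbitrary Densities

**Theorem 4.2.1.** *Let $X$ have any density on $\mathbb R^d$. There is a nondecreasing function $\omega$ on $(0,1]$, depending only on that density, with $\omega(t)\to0$ as $t\to0$, such that*
$$P\big(D_n(K)\ge\omega(K/n)+\varepsilon\big)\le e^{-n\varepsilon^2/2}$$
*for all $|Y|\le1$, $1\le K\le n$ and $\varepsilon>0$. In particular, $D_n(K_n)\to0$ almost surely if $K_n=o(n)$. For $Y\equiv1$, the condition $K_n=o(n)$ is also necessary.*

**Proof:** Given $\delta>0$, choose a bounded Borel set $A$ on which the density is bounded and for which $P(X\notin A)\le\delta$. Split $Y$ into $Y\mathbf 1_A(X)$ and $Y\mathbf 1_{A^c}(X)$.

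After an affine change of coordinates, the first part satisfies (A) with some constant $M_\delta$. By disjointness, the second part contributes at most
$$\frac1n\#\{i:X_i\notin A\}+P(X\notin A)$$
to $D_n(K)$. Theorem 4.1.1 therefore yields
$$\mathbb ED_n(K)\le2\delta+C\frac Kn\psi\Big(\frac{M_\delta n}K\Big).$$
Since $\psi(m)=o(m)$ and $\delta$ is arbitrary, $\mathbb ED_n(K)\le\omega(K/n)$ for a function $\omega$ as stated.

Changing one observation changes $D_n(K)$ by at most $2/n$. The bounded differences inequality (McDiarmid, 1989) gives the tail bound, and the Borel–Cantelli lemma gives almost sure convergence. Finally, when $Y\equiv1$, taking sample points as singletons shows that $D_n(K)\ge\min\{K,n\}/n$. $\blacksquare$

### 4.3 Sharpness

**Proposition 4.3.1.** *Let $X$ be uniform on $Q$, $Y\equiv1$ and $1\le K\le n$. Then*
$$\mathbb ED_{n,2d}(K)\ge c\sqrt{K/n},\qquad \mathbb ED_n(K)\ge c(K/n)^{2/(d+1)}.$$
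*Thus the first rate in Theorem 4.1.1 is optimal for $d\ne3$, and the second is optimal for $p\ge2d$.*

**Proof:** Divide $Q$ into $q^d$ equal cubes, where $q=\lfloor K^{1/d}\rfloor$, and put $m=n/q^d\ge1$. The count in one half of a cube is binomial with mean $m/2$ and success probability at most $1/2$. Its mean absolute deviation is at least $c\sqrt m$. Summing over the cubes gives the first bound.

For the second we use the cap construction of Schmidt (1975). The ball inscribed in a cube has at least $cm^{(d-1)/(d+1)}$ disjoint caps of volume $c/n$ each. Each cap is empty with probability at least $c$. Removing the empty caps leaves a convex set with the same sample points as the ball. The values of $\xi$ on these two sets differ by at least $cm^{(d-1)/(d+1)}$ in expectation, and one of the two has $|\xi|$ at least half their difference. Summing over the cubes gives the second bound. $\blacksquare$

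The density assumption cannot simply be dropped. For the uniform distribution on a sphere, the convex hull of the sample has empirical mass $1$ and true mass $0$.

Disjointness is also essential, even for boxes. The next proof adapts the digit-by-digit exposure used by Chen et al. (2009) and Pach and Tardos (2013).

**Proposition 4.3.2.** *Let $X$ be uniform on $Q$ and $0<\varepsilon<1$. With probability tending to one, the sample can be covered by at most $\varepsilon n$ axis-parallel boxes, possibly overlapping or degenerate, of total volume at most $\varepsilon$.*

**Proof:** It suffices to treat $d=2$. Put $k=\lceil2/\varepsilon\rceil$ and $b=\lceil8/\varepsilon^2\rceil$, and let $L$ be a large constant. We claim that, with probability tending to one, every set of $s\ge\varepsilon n/2$ sample points has $k$ points in a box of area at most $\varepsilon k/n$. Removing such groups repeatedly, and covering the remainder by singletons, proves the proposition.

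Fix the $s$ indices and condition on the second coordinates. Reveal the first $L$ base-$b$ digits of the first coordinates, one position at a time. Before each position is revealed, the points lie in at most $b^L$ known vertical strips. Within each strip, form consecutive groups of $k$ points in vertical order.

For large $n$ there are at least $s/(2k)$ groups. The portions of the strips that they span have total area at most $1$. Hence at least $s/(4k)$ groups span area at most $4k/s$.

Each of these groups independently has a common next digit with probability $b^{1-k}$. In that case it lies in a box of area at most $4k/(bs)\le\varepsilon k/n$. The probability of no success at any position is at most
$$\exp\{-Lb^{1-k}\varepsilon n/(8k)\}\le3^{-n}$$
for $L$ large enough. A union bound over the $2^n$ index sets proves the claim. $\blacksquare$

## 5 Class Covers from Tessellations

Let $\mathcal X_0$ and $\mathcal X_1$ be independent i.i.d. samples of sizes $n_0,n_1\ge1$ from distributions $F_0,F_1$ with densities $f_0,f_1$. Take $\mathcal X_1$ as the target class. Let $\Gamma$ be the smallest size of a packing whose union contains $\mathcal X_1$ and misses $\mathcal X_0$. We measure the overlap of the classes by $\beta=\int\min\{f_0,f_1\}$.

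### 5.1 The Minimum Number of Cells

**Theorem 5.1.1.** *(i) If $\beta>0$, there is $c_0=c_0(d,f_0,f_1)>0$ such that, with $n=\min\{n_0,n_1\}$,*
$$P(c_0n<\Gamma\le n+1)\ge1-2e^{-\beta^2n/32}.$$

*(ii) If $\beta=0$, then $\Gamma/(n_0+n_1)\to0$ almost surely as $n_0,n_1\to\infty$.*

**Proof:** Singletons give $\Gamma\le n_1$. The open slabs between parallel hyperplanes through the non-target points give $\Gamma\le n_0+1$ almost surely.

For the lower bound in (i), keep only the first $n$ points of each sample. Let $\omega_0,\omega_1$ be the functions supplied by Theorem 4.2.1 for the two densities. Choose $c_0\le1$ so that both are at most $\beta/4$ at $c_0$.

Suppose $\Gamma\le c_0n$, and let $U$ be the union of an optimal packing. Its empirical mass is $1$ in the target sample and $0$ in the other sample. However,
$$F_1(U^c)+F_0(U)\ge\beta.$$
Thus one of the two samples has $D_n(\lfloor c_0n\rfloor)\ge\beta/2$, with $Y\equiv1$. By Theorem 4.2.1, this has probability at most $2e^{-\beta^2n/32}$.

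For (ii), given $\varepsilon>0$, choose a finite union $V$ of disjoint boxes with $F_0(V)+F_1(V^c)\le\varepsilon$. Cut each box into slabs at the non-target points it contains, and cover $\mathcal X_1\setminus V$ by singletons. This uses a fixed number of sets plus $\#(\mathcal X_0\cap V)+\#(\mathcal X_1\setminus V)$. The strong law of large numbers finishes the proof. $\blacksquare$

### 5.2 Proximity Catch Digraph Covers

Call a cover *tessellation-based* if there are convex cells with disjoint interiors such that:

- no non-target point lies in the interior of a cell;
- every target point lies in the interior of a cell;
- each covering region is contained in one cell.

The cells may depend on both samples. The standard PE-PCD covers of Manukyan and Ceyhan (2017), built from Delaunay cells and outer simplices, are almost surely of this kind.

The interiors of the occupied cells form a packing, and each occupied cell needs a region of its own. Every tessellation-based cover therefore has at least $\Gamma$ regions. When $\beta>0$, Theorem 5.1.1 gives the lower bound $c_0\min\{n_0,n_1\}$ simultaneously for Delaunay, rectangular and all other convex schemes. It holds at every level of class imbalance.

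A small PE-PCD cover also certifies its own accuracy. Each of its regions is the interior of a cell intersected with a half-space. Removing from each region the earlier regions in the same cell leaves a convex set. Hence a cover $U$ with $\gamma$ prototypes is the union of a $\gamma$-packing. If $U$ contains $\mathcal X_1$ and misses $\mathcal X_0$, then
$$F_1(U^c)+F_0(U)\le D_{n_1}(\gamma)+D_{n_0}(\gamma),$$
where the two discrepancies refer to the respective samples, with $Y\equiv1$. Both errors therefore vanish whenever $\gamma=o(\min\{n_0,n_1\})$, however the prototypes were selected.

## 6 Classification with Convex Partitions

In this section $X$ has a density and law $\mu$, and $Y\in\{0,1\}$. Write $\eta(x)=P(Y=1\mid X=x)$. Let $L(g)$ and $L_n(g)$ be the true and empirical error rates of a classifier $g$, and let $L^*$ be the Bayes error rate.

### 6.1 Empirical Risk Minimization

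Call $g$ *$K$-convex* if it is constant on each cell of a convex partition with at most $K$ cells. Examples are trees with hyperplane splits and at most $K$ leaves, and nearest-prototype rules with at most $K$ freely placed prototypes and ties broken by index.

**Theorem 6.1.1.** *If $K_n=o(n)$, then $\sup_g|L_n(g)-L(g)|\to0$ almost surely, where $g$ ranges over all $K_n$-convex classifiers. If also $K_n\to\infty$, then any minimizer $g_n$ of $L_n$ over this class, or over either of the two subclasses above, satisfies $L(g_n)\to L^*$ almost surely.*

**Proof:** With $U=\{g=1\}$, the loss equals $Y+(1-2Y)\mathbf 1_U(X)$. The first assertion follows from the strong law and Theorem 4.2.1, applied to $1-2Y$.

For the second, the Bayes rule can be approximated in risk by a classifier that is constant on the cells of a fine grid in a large cube. For large $K$, each of the three classes reproduces this classifier inside the cube, up to a null set. Thus the best true risk in each class tends to $L^*$, and the first assertion applies. $\blacksquare$

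### 6.2 Consistency Analysis

Let $\pi_n$ be a convex partition with at most $K_n$ cells, chosen from the labelled sample in any way. Write $\pi_n(x)$ for the cell containing $x$. Let $\eta_n(x)$ be the average label in that cell, or $0$ if it contains no observation. The majority vote is $g_n=\mathbf 1\{\eta_n>1/2\}$.

**Theorem 6.2.1.** *Suppose that $K_n=o(n)$ and that, for every ball $S$ and every $\delta>0$,*
$$\mu\{x:\operatorname{diam}(\pi_n(x)\cap S)>\delta\}\to0\quad\text{almost surely.}$$
*Then $\int|\eta_n-\eta|\,d\mu\to0$ and $L(g_n)\to L^*$ almost surely.*

**Proof:** We follow the usual separation of estimation and approximation errors, as in Lugosi and Nobel (1996). For a function $\varphi$, let $\bar\varphi$ be its cellwise $\mu$-average. Let $\mu_n$ be the empirical distribution of the features. On a cell $B$, since $0\le\eta_n\le1$,
$$\mu(B)|\eta_n-\bar\eta|\le|\mu(B)-\mu_n(B)|+\frac1n|\xi(B)|.$$
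Summing over the cells and applying Theorem 4.2.1 to the responses $1$ and $Y$ gives $\int|\eta_n-\bar\eta|\,d\mu\to0$ almost surely.

Given $\varepsilon>0$, choose a uniformly continuous $\varphi:\mathbb R^d\to[0,1]$ with $\int|\eta-\varphi|\,d\mu\le\varepsilon$. Choose a ball $S$ with $\mu(S^c)\le\varepsilon$, and $\delta>0$ such that $\varphi$ varies by at most $\varepsilon$ over distances at most $\delta$. Comparing two independent draws from the same cell gives
$$\int|\varphi-\bar\varphi|\,d\mu\le\varepsilon+2\mu(S^c)+\mu\{x:\operatorname{diam}(\pi_n(x)\cap S)>\delta\}.$$
Averaging is a contraction in $L^1(\mu)$, so $\limsup\int|\eta-\bar\eta|\,d\mu\le5\varepsilon$ almost surely. This proves the first assertion. The second follows from $L(g_n)-L^*\le2\int|\eta_n-\eta|\,d\mu$. $\blacksquare$

The condition $K_n=o(n)$ cannot be relaxed to $K_n\le tn$ for any fixed $t>0$. Let $X$ be uniform on $Q$, let $\eta\equiv1/3$, and use a regular grid with about $tn/2$ cells. The cells that contain exactly one observation, labelled $1$, have expected total volume bounded away from zero. The majority vote is then inconsistent.

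## 7 Summary and Discussion

In fixed dimension, $o(n)$ disjoint convex sets cannot distinguish a sample from the density that generated it. For overlapping class densities, this determines the order of the smallest tessellation-based cover. A new partitioning scheme may improve the constant and its dependence on dimension, but it cannot make the number of prototypes sublinear in the smaller sample size. The same fact shows that convex partition rules need no complexity condition beyond $K=o(n)$ when the features have a density.

Three questions remain open here. Our constants depend strongly on $d$, and we have not optimized them. For arbitrary convex sets in $\mathbb R^3$, our upper and lower rates differ by a factor $\ln(en/K)$. Finally, we have not shown that $\Gamma/n$ converges when $n_0=n_1=n$ and the classes overlap.

## Appendix: Proof of Proposition 2.2.1

Polytopes with at most $p+2d$ facets form a Vapnik–Chervonenkis class. For such a class, the expected supremum of the centred sums of $Y\mathbf 1_B(X)$, over $B\subset E$, is at most $C(n\,\mathbb E[Y^2\mathbf 1_E(X)])^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). By (A), this is at most $C\sqrt m$.

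For general convex sets we use the bracketing bound of Bronshtein (1976); see also Dudley (1999, Section 8.4). For $0<\varepsilon\le1$, there are at most $\exp(C\varepsilon^{-(d-1)/2})$ pairs $B^-\subset B^+\subset E$ with $|B^+\setminus B^-|\le\varepsilon|E|$, such that every convex subset of $E$ lies between the members of some pair. By affine invariance, $C$ does not depend on $E$.

Put $H_l=2^{l(d-1)/2}$. For a convex $B\subset E$, let $B_l$ be the lower set of its bracket at precision $2^{-l}$, with $B_0=\emptyset$. For any $L\ge1$,
$$\xi(B)=\sum_{l=1}^L\big(\xi(B_l)-\xi(B_{l-1})\big)+\xi(B\setminus B_L).$$
There are at most $e^{CH_l}$ possible increments at step $l$, and $|B_l\triangle B_{l-1}|\le3\cdot2^{-l}|E|$. Applying (2) to classes consisting of a single function bounds the expected largest increment by $C(\sqrt{m2^{-l}H_l}+H_l)$.

Let $R$ be the gap of the bracket at level $L$, and let $\nu(R)=\#\{i:X_i\in R,\ Y_i\ne0\}$. Then
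$$|\xi(B\setminus B_L)|\le|\nu(R)-\mathbb E\nu(R)|+2m2^{-L},$$
and (2) applies to the first term in the same way. Therefore
$$\mathbb E\sup_B|\xi(B)|\le C\Big(\sqrt m\sum_{l=1}^L2^{l(d-3)/4}+H_L+m2^{-L}\Big).$$
Choosing $2^L$ comparable to $m^{2/(d+1)}$ gives $C\psi(m)$. $\blacksquare$

## References

Agarwal, P. K. and Suri, S. (1998). Surface approximation and geometric partitions. *SIAM J. Comput.*, 27:1016–1035.

Balko, M., Scheucher, M., and Valtr, P. (2020). Holes and islands in random point sets. arXiv:2003.00909.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, 334:495–500.

Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*, 17:393–398.

Cannon, A. H. and Cowen, L. J. (2004). Approximation algorithms for the class cover problem. *Ann. Math. Artif. Intell.*, 40:215–223.

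Ceyhan, E. and Priebe, C. E. (2005). The use of domination number of a random proximity catch digraph for testing spatial patterns of segregation and association. *Statist. Probab. Lett.*, 73:37–50.

Ceyhan, E., Wierman, J. C., and Xiang, P. (2021). Law of large numbers for a two-dimensional class cover problem. *ESAIM Probab. Stat.*, 25:376–407.

Chen, X., Pach, J., Szegedy, M., and Tardos, G. (2009). Delaunay graphs of point sets in the plane with respect to axis-parallel rectangles. *Random Structures Algorithms*, 34:11–23.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Dudley, R. M. (1999). *Uniform Central Limit Theorems*. Cambridge University Press.

Dumitrescu, A. and Pach, J. (2002). Partitioning colored point sets into monochromatic parts. *Internat. J. Comput. Geom. Appl.*, 12:401–412.

Edelsbrunner, H., Robison, A. D., and Shen, X. (1990). Covering convex sets with non-overlapping polygons. *Discrete Math.*, 81:153–164.

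Ewald, G., Larman, D. G., and Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17:1–20.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 187–204. Interscience.

Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.*, 41:167–172.

Lugosi, G. and Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.*, 24:687–706.

Manukyan, A. and Ceyhan, E. (2017). Classification using proximity catch digraphs. arXiv:1705.07600.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Pach, J. and Tardos, G. (2013). Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*, 26:645–658.

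Priebe, C. E., DeVinney, J. G., and Marchette, D. J. (2001). On the distribution of the domination number for random class cover catch digraphs. *Statist. Probab. Lett.*, 55:239–246.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.*, 33:659–680.

Samotij, W. (2015). Counting independent sets in graphs. *European J. Combin.*, 48:5–18.

Schmidt, W. M. (1975). Irregularities of distribution IX. *Acta Arith.*, 27:385–396.

Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.*, 126:505–563.

van den Broek, S., Meulemans, W., and Speckmann, B. (2024). Greedy monochromatic island partitions. arXiv:2402.13340.

van den Broek, S., van Kreveld, M., and Terziadis, S. (2025). Partitioning colored points into monochromatic islands is NP-complete. In *Proceedings of the Canadian Conference on Computational Geometry*.

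van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
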